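# How Much Does Unlabeled Data Help? A Sharp Factor of Two for Every VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Lu and Pál proved that knowing a smooth unlabeled distribution saves asymptotically at most a factor 2 in the labels needed to learn thresholds on the real line. They conjectured that supervised learners cannot close this gap. We prove both statements, in the realizable setting, for every class of finite VC dimension $d$.

The main tool is a supervised learner that needs only $((1+\eta)\ln(1/\delta)+O_\eta(d))/\epsilon$ examples, for any $\eta>0$. This bound has both the optimal order and the optimal constant in front of $\ln(1/\delta)$.

We also determine the value of a finite unlabeled sample. For deterministic learners at high confidence, $u$ unlabeled examples added to $m$ labeled ones are worth, to first order, $mu/(m+u)$ further labeled examples, whatever the class.

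## 1 Introduction

A semi-supervised learner can hope for no more unlabeled information than the unlabeled distribution itself. Ben-David, Lu and Pál [4] asked how many labels this information saves when nothing links the target to the distribution.

Their sharpest answer concerns thresholds under absolutely continuous distributions. Supervised learning (SL) needs at most $\ln(1/\delta)/\epsilon$ examples there, and semi-supervised learning (SSL) needs about $\ln(1/\delta)/(2\epsilon)$. They left open whether the result extends to other classes, and whether the gap of 2 is real. They also did not quantify how much unlabeled data it takes to obtain the gain.

We answer these questions. Call a distribution smooth for a class if it has no atoms and the class is connected under the distance "probability of disagreement". For every class of VC dimension $d<\infty$ and small $\epsilon$, we show the following.

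- **The gain is at most 2.** One supervised algorithm is within a factor $2+\eta$ of the best SSL algorithm on every smooth distribution. This holds uniformly in $\epsilon$ once $\ln(1/\delta)$ is a large multiple of $d$.
- **The gain reaches 2.** Once $\ln(1/\delta)$ is a large multiple of $\ln(1/\epsilon)$, every supervised algorithm loses a factor $2-\eta$ on some smooth distribution. The lower bound behind this proves the conjecture in the remark that closes Section 6.2 of [4].
- **A single formula interpolates.** In the same regime, the best failure probability of a deterministic algorithm with $m$ labeled and $u$ unlabeled examples is
$$\exp\Big(-(1\pm\eta)\,\epsilon\Big(m+\frac{mu}{m+u}\Big)\Big).$$

Like the factor-2 theorem of [4], these results concern realizable learning with small $\delta$. We show by examples that the conditions on $\delta$ cannot be dropped.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the main theorem, its proof and the examples. Section 5 lists open questions.

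## 2 Related Work

Learning under a known distribution goes back to Benedek and Itai [5]. Kääriäinen [16] proposed using the distribution to find the center of the version space, and this is the SSL algorithm analyzed in [4].

Later comparisons of SL and SSL concern orders of magnitude. Darnstädt, Simon and Szörényi [8] showed that the gap can be unbounded when the VC dimension is unbounded, and gave upper bounds for finite VC dimension. Golovnev, Pál and Szörényi [11] found a gap of order $\log n$ for the projections on $\{0,1\}^n$. Göpfert et al. [12] studied when unlabeled data changes learning rates. Dughmi and Pour [9] compete with those guarantees that can be certified from unlabeled data. These works do not identify the leading constant.

On the supervised side, Shawe-Taylor, Anthony and Biggs [18] showed that a consistent learner needs at most $(1+O(\sqrt\epsilon))(\ln(1/\delta)+O(d\ln(1/\epsilon)))/\epsilon$ examples. With a two-point lower bound, this already limits the gain to about 2 when $\ln(1/\delta)\gg d\ln(1/\epsilon)$. It gives no constant factor when $\delta$ is fixed and $\epsilon\to0$, a case that the theorem of [4] covers.

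Hanneke [13] removed the factor $\ln(1/\epsilon)$. So did Larsen [17], using Breiman's bagging [6], and Aden-Ali et al. [1], using votes of one-inclusion predictors. Their bounds have a constant larger than 1 in front of $\ln(1/\delta)$. Our supervised algorithm bags one-inclusion predictors, and the new part is an analysis that yields the constant 1.

Several tools are borrowed:

- Campi and Garatti [7] obtain exact tails for convex programs from moments of the error.
- Inequality (1) below is a form of the sampling lemma of Gärtner and Welzl [10].
- Uncovering a set in geometrically shrinking rounds is in the spirit of Alweiss et al. [3].
- The long ghost sample in Theorem 6 follows [18].
- Ramsey's theorem is used to make a learner order-invariant by Alon et al. [2], among others.

## 3 A Model with Smooth Unlabeled Distributions

The domain $X$ is a standard Borel space, and $H\subseteq\{0,1\}^X$ has VC dimension $d$, where $1\le d<\infty$. We identify hypotheses with sets and write $f\Delta h$ for their symmetric difference. Points are drawn independently from a distribution $D$ and labeled by a target $h\in H$. The error of a hypothesis $f$ is $D(f\Delta h)$.

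**Definition 1 (Algorithms).** An *SL algorithm* receives a labeled sample. An *SSL algorithm* also receives $D$. An *$(m,u)$-algorithm* receives $m$ labeled and $u$ unlabeled examples, but not $D$. Each outputs a function $X\to\{0,1\}$, not necessarily in $H$.

Algorithms may be randomized unless we say otherwise. Predictions must be jointly measurable in the sample, the random bits and the test point. We make the customary assumption that $H$ is regular enough for the algorithms and events constructed below to be measurable.

For an algorithm $A$ with $m$ labeled examples and output $f$, let
$$\mathrm{fail}_m(A,D,\epsilon)=\sup_{h\in H}\Pr[D(f\Delta h)>\epsilon].$$
The *sample complexity* $m(A,D,\epsilon,\delta)$ is the least $m_0$ such that $\mathrm{fail}_m(A,D,\epsilon)\le\delta$ for all $m\ge m_0$. Throughout, $0<\epsilon,\delta\le1/8$ and
$$m^*=m+\frac{mu}{m+u}.$$

**Definition 2 (Smoothness).** $D$ is *$\epsilon$-smooth* for $H$ if it has no atoms and $H$, under the pseudometric $D(g\Delta h)$, is connected and has diameter greater than $2\epsilon$.

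The diameter condition excludes problems that an SSL algorithm might solve without labels.

Connectedness holds for any class of sets $\{x:F(\theta,x)>0\}$ in which $\theta$ ranges over a connected metric space, $F$ is continuous in $\theta$, and each set $\{x:F(\theta,x)=0\}$ is null. This follows by dominated convergence. In particular, every absolutely continuous distribution is $\epsilon$-smooth for thresholds, unions of intervals, halfspaces, balls, boxes and polynomial threshold functions.

We use two published results.

**One-inclusion predictor [15].** There is a deterministic SL algorithm $Q$, independent of the order of its sample, with the following property. In every finite sequence labeled by a member of $H$, at most $d$ examples are misclassified by $Q$ when it is trained on all the others.

**Packing bound [14].** Under any distribution, a subset of $H$ with pairwise distances at least $\alpha$ has at most $e(d+1)(2e/\alpha)^d$ members.

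## 4 The Exact Advantage of Semi-Supervised Learning

**Theorem 3 (Main theorem).** *For every $\eta\in(0,1)$ there are $c=c(\eta)>0$ and $c'=c'(d,\eta)>0$ such that the following hold.*

*(a) There is a deterministic SL algorithm $A$ such that, for all $\epsilon\le c$ and $\delta\le e^{-d/c}$, every $\epsilon$-smooth $D$ and every SSL algorithm $B$,*
$$m(A,D,\epsilon,\delta)\le(2+\eta)\,m(B,D,\epsilon,\delta).$$

*For the next two parts, let $\epsilon\le c'$ and suppose that some distribution is $2\epsilon$-smooth for $H$.*

*(b) If $\delta\le\epsilon^{1/c'}$, there is an SSL algorithm $B$ such that, for every SL algorithm $A$, some $\epsilon$-smooth $D$ satisfies*
$$m(A,D,\epsilon,\delta)\ge(2-\eta)\,m(B,D,\epsilon,\delta).$$

*(c) If $\epsilon m\ge\ln(1/\epsilon)/c'$, then for every $u\ge0$,*
$$e^{-(1+\eta)\epsilon m^*}\le\inf_A\,\sup_D\,\mathrm{fail}_m(A,D,\epsilon)\le e^{-(1-\eta)\epsilon m^*},$$
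*where $A$ ranges over deterministic $(m,u)$-algorithms and $D$ over $\epsilon$-smooth distributions.*

Part (a) follows from Theorems 5 and 7, and part (b) from Theorems 6 and 8. Part (c) also needs Theorem 9. We begin with the counting lemma behind Theorem 5.

### 4.1 Guessing Trick

Fix $\lambda>0$. A *random subset* of a finite set keeps each element independently with probability $\lambda/(1+\lambda)$. In the lemma, $E(T)$ stands for the set of mistakes of a predictor trained on $T$.

**Lemma 4 (Guessing trick).** *Suppose that a set $E(T)\subseteq[n]\setminus T$ is given for each $T\subseteq[n]$, and that*
$$|\{i\in T: i\in E(T\setminus\{i\})\}|\le d\quad\text{for all }T.$$
*Call $J\subseteq[n]$ bad if $\Pr[i\in E(T)]\ge1/2$ for every $i\in J$, where $T$ is a random subset of $[n]\setminus J$. Put $b=d/\lambda$. Then the number of bad sets of size $j\ge1$ is at most $e^\Lambda$, where*
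$$\Lambda=2\lambda j+11\,b\ln^2(e+j/b).$$

The bound does not depend on $n$. This is what will remove the factor $\ln(1/\epsilon)$.

*Proof.* Let $T$ be a random subset of $W\subseteq[n]$. For $i\in W$,
$$\Pr[i\in E(T)]=\lambda^{-1}\Pr[i\in T\text{ and }i\in E(T\setminus\{i\})].$$
Summing over $i\in W$ gives
$$\mathbb E\,|E(T)\cap W|\le b.\tag{1}$$

We describe a random process that outputs any given bad set of size $j$ with probability at least $e^{-\Lambda}$. These probabilities sum to at most 1, so the lemma will follow.

Let $a_r=j2^{-r}$. The *blind process* starts with $K_0=\emptyset$. In round $r=0,1,\dots$ it draws a random subset $T_r$ of $[n]\setminus K_r$. It forms $K_{r+1}$ by adding each element of $E(T_r)\setminus K_r$ to $K_r$ independently with probability $a_r/(a_r+b)$. It outputs the current set as soon as that set has at least $j$ elements.

Fix a bad $J$ of size $j$. The *guided process* instead draws $T_r$ as a random subset of $[n]\setminus J$, and adds exactly the elements of $E(T_r)\cap J$. Since $J$ is bad, this process satisfies
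$$\mathbb E\,|K_{r+1}\setminus K_r|\le\mathbb E\,|J\setminus K_r|\le a_r.\tag{2}$$
In particular, it almost surely stops with output $J$.

For any complete run of the guided process, its probability under the blind process divided by its probability under the guided process is
$$\prod_r(1+\lambda)^{-|J\setminus K_r|}\Big(\frac{a_r}{a_r+b}\Big)^{|K_{r+1}\setminus K_r|}\Big(\frac{b}{a_r+b}\Big)^{|E(T_r)\setminus J|}.$$
The blind process outputs $J$ with probability at least the guided expectation of this ratio. By Jensen's inequality, (1) and (2), that expectation is at least
$$\exp\Big(-2\lambda j-\sum_{r\ge0}\Big[a_r\ln\Big(1+\frac b{a_r}\Big)+b\ln\Big(1+\frac{a_r}b\Big)\Big]\Big).$$

Put $\ell=\ln(e+j/b)\ge1$. At most $1+\ell/\ln2\le2.5\,\ell$ indices have $a_r\ge b$, and each contributes at most $2b\ell$ to the sum. Every other index contributes at most $\sqrt{a_rb}+a_r$, because $\ln(1+x)\le\min(x,\sqrt x)$. These remaining terms form two geometric series with total at most $6b$. The sum is therefore at most $11b\ell^2$. □

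### 4.2 Sample Complexity of Learning an Arbitrary VC Class

Given a sample and a test point, the algorithm $A_\lambda$ considers the prediction of $Q$ trained on a random subset of the sample. It outputs the more probable label, with ties going to 0. Thus $A_\lambda$ is deterministic, and it uses neither $\epsilon$ nor $\delta$.

**Theorem 5 (SL upper bound).** *There are absolute constants $C,C'$ such that, for every $\lambda\in(0,1/12]$ and every distribution $D$,*
$$\mathrm{fail}_m(A_\lambda,D,\epsilon)\le\exp\Big(-(1-3\lambda)\epsilon m+C\frac d\lambda\ln^2\frac1\lambda\Big).$$
*Consequently,*
$$m(A_\lambda,D,\epsilon,\delta)\le\frac1\epsilon\Big((1+4\lambda)\ln\frac1\delta+C'\frac d\lambda\ln^2\frac1\lambda\Big).$$

*Proof.* The first bound is trivial if $\epsilon m<1$, so let $j=\lfloor\epsilon m\rfloor\ge1$. Fix a target $h$ and draw $n=m+j$ labeled examples. Let $E(T)$ be the set of indices outside $T$ that $Q$ misclassifies when trained on the examples indexed by $T$. The hypothesis of Lemma 4 is the defining property of $Q$.

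Let $f$ be the output of $A_\lambda$ on the first $m$ examples. The probability that $f$ misclassifies all of the last $j$ examples is $\mathbb E[D(f\Delta h)^j]$. When this happens, the set $\{m+1,\dots,n\}$ is bad. By exchangeability, all sets of size $j$ are equally likely to be bad. Hence
$$\mathbb E[D(f\Delta h)^j]\le e^\Lambda\Big/\binom{m+j}{j}\le\frac{e^\Lambda j!}{m^j}.$$
Markov's inequality and $j!\le e\sqrt j\,(j/e)^j$ give
$$\Pr[D(f\Delta h)>\epsilon]\le e\sqrt j\;e^{\Lambda-j}.\tag{3}$$

To simplify this, put $y=\lambda j/b$. Then $\ln(e+j/b)\le\ln(e+y)+\ln(1/\lambda)$ and $22\ln^2(e+y)\le y/2+O(1)$. Therefore
$$\Lambda\le\tfrac52\lambda j+O\big(b\ln^2(1/\lambda)\big).$$
Also $\ln\sqrt j\le\frac12\lambda j+\frac12\ln(1/\lambda)$ and $j\ge\epsilon m-1$. Substituting into (3) proves the first bound. The second follows from $1/(1-3\lambda)\le1+4\lambda$. □

*Remark.* Write $L=\ln(1/\delta)$. If $\lambda$ may depend on $\delta$, the choice $\lambda=\min\{1/12,\sqrt{d/L}\,\ln(e+L/d)\}$ gives sample complexity at most
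$$\frac{L+O\big(d+\sqrt{dL}\,\ln(e+L/d)\big)}{\epsilon}.$$

Next we show how unlabeled data improves the exponent. The algorithm uses it twice: to locate a region where the labels leave the target undetermined, and to split that region evenly between the two labels.

**Theorem 6 (SSL upper bound).** *For every $\eta\in(0,1)$ there is $C=C(d,\eta)$ with the following property. For all $\epsilon$, $m\ge1$ and $u\ge0$, some deterministic $(m,u)$-algorithm $B$ satisfies*
$$\mathrm{fail}_m(B,D,\epsilon)\le\epsilon^{-C}e^{-(1-\eta)\epsilon m^*}$$
*for every atomless $D$. Some SSL algorithm satisfies the same bound with $2m$ in place of $m^*$.*

*Proof.* We take $\eta<1/5$ and prove the bound with $5\eta$ in place of $\eta$. The constant $C=C(d,\eta)$ may change from line to line.

Theorem 5 covers $u=0$. The value $u=\lceil m/\eta\rceil$ already gives $m^*\ge(1-\eta)2m$. Further unlabeled points can be discarded, and an SSL algorithm can draw this many points itself. So it suffices to treat $1\le u\le\lceil m/\eta\rceil$ and obtain the factor $1-4\eta$.

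Identify $X$ with a Borel subset of $\mathbb R$. The sample points are almost surely distinct. Let $N(Y)$ denote the number of unlabeled points in a set $Y$, and put
$$z=1+\frac mu,\qquad\tau=\frac{\eta\epsilon m}{\ln z}.$$

*The algorithm.* Choose $g_1,g_2,\dots\in H$ one after another, all consistent with the labeled sample, so that $N(g_i\Delta g_l)>\tau$ whenever $i\ne l$. Let $\Gamma$ be the set on which the hypotheses chosen so far are not unanimous. Stop as soon as $N(\Gamma)>2\tau/\eta$, which we call *overflow*, or when no further choice is possible.

Outside $\Gamma$, the output $f$ takes the unanimous label. Divide $\Gamma$ into cells according to the values of the $g_i$. Cut each cell at a point of $\mathbb R$ so that the numbers of its unlabeled points on the two sides differ by at most one. Let $f$ be 0 on the left side and 1 on the right.

*Complexity of the output.* Before the last choice, $\Gamma$ contained at most $2\tau/\eta$ unlabeled points. Any two hypotheses chosen by then differ on more than an $\eta/2$ fraction of those points. By the packing bound, at most $k=k(d,\eta)$ hypotheses are chosen in all.

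Let $\mathcal A$ be the family of Boolean combinations of $k+1$ members of $H$ and $2^k$ half-lines. By Sauer's lemma, pairs of sets from $\mathcal A$ have at most $n^C$ traces on any $n\ge2$ points.

*Two failure events.* For the target $h$, put $E=f\Delta h$ and $G=\Gamma\setminus E$. The sets $\Gamma,E,G$ belong to $\mathcal A$ and contain no labeled point.

Without overflow, some $g_i$ has $N(h\Delta g_i)\le\tau$. Since $g_i$ is constant on each cell, $N(E)\le\tau+(N(\Gamma)+2^k)/2$. Thus
$$N(G)-N(E)\ge N(\Gamma)-2N(E)\ge-\sigma,\qquad\text{where }\sigma=2\tau+2^k.$$
Failure therefore implies one of the following events.

- $F_1$: some disjoint $E,G\in\mathcal A$ contain no labeled point and satisfy $D(E)>\epsilon$ and $N(G)-N(E)\ge-\sigma$.
- $F_2$: some $G\in\mathcal A$ contains no labeled point and satisfies $N(G)>2\tau/\eta$.

*Their probabilities.* Draw $n'=\lceil(m+u)/\eta\rceil$ further ghost points, and let $n=m+u+n'$. Given $F_1$, a witness $E$ contains at least $\lfloor\epsilon n'\rfloor$ ghost points with probability at least $1/2$. This is because the median of a binomial is at least the floor of its mean.

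Condition on the set of all $n$ points. Their roles (labeled, unlabeled, ghost) are then a uniformly random arrangement. This arrangement can be obtained by assigning roles independently, with probabilities $m/n$, $u/n$ and $n'/n$, and conditioning on the counts $(m,u,n')$. These counts are the most likely ones, so passing to independent roles costs a factor of at most $(n+1)^2$.

Under independent roles, fixed disjoint traces $E,G$ satisfy
$$\mathbb E\Big[\mathbf 1\{\text{no labeled point in }E\cup G\}\,z^{N(G)-N(E)}\Big]
=\Big(\frac{n'+uz}n\Big)^{|G|}\Big(\frac{n'+u/z}n\Big)^{|E|}
=\Big(1-\frac{m^*}n\Big)^{|E|}.$$
The last step uses $uz=m+u$ and $m+u-u/z=m^*$.

Apply Markov's inequality and a union bound over traces, taking $E=\emptyset$ for $F_2$. Since $n'/n\ge1-\eta$ and $z\le n$, we get
$$\Pr[F_1]\le n^Cz^\sigma e^{-m^*\lfloor\epsilon n'\rfloor/n}\le n^Ce^{2\eta\epsilon m-(1-\eta)\epsilon m^*},\qquad
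\Pr[F_2]\le n^Ce^{-2\epsilon m}.$$
As $m\le m^*\le2m$, the total is at most $n^Ce^{-(1-3\eta)\epsilon m^*}$. Finally, $n=O_\eta(m)$ and $m=(\epsilon m)/\epsilon$, so the polynomial factor is at most $\epsilon^{-C}e^{\eta\epsilon m}$ for a suitable $C$. □

The matching lower bound for SSL is the usual two-point argument.

**Theorem 7 (SSL lower bound).** *If $D$ is $\epsilon$-smooth, then every SSL algorithm $B$ has $\mathrm{fail}_m(B,D,\epsilon)\ge\frac12(1-2\epsilon)^m$.*

*Proof.* By connectedness, the distances between members of $H$ form an interval. So there are two targets at any distance $\rho$ slightly above $2\epsilon$. With probability $(1-\rho)^m$ they label the sample identically, and the output then has error above $\epsilon$ for at least one of them. Let $\rho\downarrow2\epsilon$. □

The remaining lower bounds hide mass in sets so small that the learner cannot split them. They share the following setup.

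Fix a $2\epsilon$-smooth distribution $D_0$. Choose $g_0,g_1\in H$ with $D_0(g_0\Delta g_1)>4\epsilon$. By connectedness, choose $h_0,h_1\in H$ such that $R=h_0\Delta h_1$ has $0<D_0(R)<\epsilon$.

Take a refining sequence of finite partitions that generates the Borel sets, with $R$ and $g_0\Delta g_1$ unions of cells. Write $[x]_s$ for the cell of $x$ in the $s$-th partition.

Let $\mathcal D$ be the set of distributions $D$ that have a bounded density with respect to $D_0$ and satisfy $D(g_0\Delta g_1)>2\epsilon$. Every $D\in\mathcal D$ is $\epsilon$-smooth, because a bounded density preserves both connectedness and the absence of atoms.

**Theorem 8 (SL lower bound).** *Every SL algorithm $A$, randomized or not, has*
$$\sup_{D\in\mathcal D}\mathrm{fail}_m(A,D,\epsilon)\ge\tfrac12(1-\epsilon)^m.$$

*Proof.* Fix $\rho\in(\epsilon,1/4]$. Draw $w$ from $D_0(\cdot\mid R)$ and let
$$D=(1-\rho)\,D_0(\cdot\mid X\setminus R)+\rho\,D_0(\cdot\mid[w]_s).$$
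Then $D(g_0\Delta g_1)>\frac34\cdot3\epsilon$, so $D\in\mathcal D$ almost surely.

The sample misses $R$ with probability $(1-\rho)^m$. Given this event, the output $f$ is the same for both targets $h_0,h_1$, and its law does not depend on $w$ or $s$. For each $f$, martingale convergence shows that $D_0(f\Delta h_0\mid[w]_s)$ tends to 0 or 1 for almost every $w$.

Since $h_1=1-h_0$ on $R$, the error exceeds $\epsilon$ for one of the two targets with conditional probability tending to 1 as $s\to\infty$. Averaging over $w$ and the two targets shows that the supremum is at least $\frac12(1-\rho)^m$. Let $\rho\downarrow\epsilon$. □

*Remark.* For thresholds, take $D_0$ uniform on $(0,1)$. Then every SL algorithm needs at least $(1-\epsilon)\ln(1/(2\delta))/\epsilon$ examples on some absolutely continuous distribution. This proves the conjecture that closes Section 6.2 of [4]. The distribution must be chosen after the algorithm, since an SL algorithm can have any one distribution built in.

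### 4.3 Sample Complexity with a Finite Unlabeled Sample

We now show that the quantity $m^*$ in Theorem 6 is exact.

**Theorem 9 (Lower bound with unlabeled examples).** *For $m,u\ge1$, every deterministic $(m,u)$-algorithm $A$ has*
$$\sup_{D\in\mathcal D}\mathrm{fail}_m(A,D,\epsilon)\ge\frac14\exp\Big(-\frac{\epsilon m^*}{1-2\epsilon}-2\sqrt{\epsilon m}\Big).$$

*Proof.* Put $q=u/(m+u)$ and $\rho=\epsilon(1+q^2)\le1/4$. For $u$ independent uniform points in $(0,1]$, let $W$ be the number in $(\epsilon,\rho]$ minus the number in $(0,\epsilon]$. We first show that the supremum is at least $P/2$, where
$$P=(1-\rho)^m\Pr[W\ge0].$$

*Step 1: making the algorithm order-invariant.* Run $A$ on $x_1,\dots,x_m$ labeled by $h_0$, with unlabeled points $x_{m+1},\dots,x_{m+u}$. Let $F(x_1,\dots,x_{m+u},x)$ indicate that its output differs from $h_0$ at $x$.

Fix an integer $M>u$ and a much larger integer $M'$. Independently draw $v_1,\dots,v_M$ from $D_0(\cdot\mid X\setminus R)$ and $w_1,\dots,w_{M'}$ from $D_0(\cdot\mid R)$. With positive probability, all of the following hold, and we fix such an outcome.

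1. The points are distinct, and all their cells have positive measure.
2. More than $3\epsilon M$ of the $v_i$ lie in $g_0\Delta g_1$.
3. At every tuple of distinct chosen points, the $D_0^{m+u+1}$-average of $F$ over the product of their cells tends to the value of $F$ at the tuple as $s\to\infty$.

Property 3 holds almost surely by martingale convergence on $X^{m+u+1}$.

Color each set of at most $u+1$ of the $w_i$ by the table of all values of $F$ whose arguments come from that set and the $v_i$. In the table, members of the set are named by the ranks of their indices. The number of colors is bounded in terms of $m,u,M$. If $M'$ is large enough, Ramsey's theorem gives $M$ of the $w_i$ among which sets of equal size have equal color. Rename these points $w_1,\dots,w_M$, keeping their order.

*Step 2: a finitely supported distribution.* Give mass $(1-\rho)/M$ to each $v_i$ and mass $\rho/M$ to each $w_i$. Generate a sample point from a uniform $\xi\in(0,1]$ by taking $w_{\lceil M\xi/\rho\rceil}$ if $\xi\le\rho$, and a uniformly random $v_i$ otherwise.

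The *pattern* of the sample records which points have $\xi\le\rho$, the relative order of those $\xi$, and the values of the other points. Consider a pattern with no labeled point in $R$ and $N$ unlabeled points in $R$. The corresponding values $\xi$ divide $(0,\rho]$ into $N+1$ gaps, whose lengths are exchangeable given the pattern.

Suppose that no sample point is repeated. By Step 1, $F$ takes a single value on the unsampled $w_i$ in each gap, and that value is determined by the pattern. Using only the pattern, we can therefore select $t=\lfloor N/2\rfloor+1$ gaps with the same value. One of the targets $h_0,h_1$ is misclassified on all unsampled $w_i$ in these gaps. The mass of those points is at least the total length of the selected gaps minus $(u+1)/M$.

Given the pattern, this total length is distributed as the $t$-th smallest of the $N$ values, read as $\rho$ when $N=0$. That value exceeds $\epsilon$ exactly when $W\ge0$. Repetitions have probability tending to zero as $M\to\infty$.

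So the following event has probability at least $P-o(1)$: there is no repetition, no labeled point lies in $R$, and one target is misclassified on unsampled $w_i$ of total mass greater than $\epsilon$.

*Step 3: smoothing.* Replace each of the $2M$ point masses, at a point $x$ say, by the same amount of $D_0(\cdot\mid[x]_s)$. By property 2 the resulting distribution lies in $\mathcal D$.

Fix a sample without repetitions and an unsampled $w_i$, and redraw each sample point within its cell. By property 3, the fraction of $[w_i]_s$ on which $F$ differs from its former value tends to zero in probability. There are only finitely many such configurations.

Letting $s\to\infty$ and then $M\to\infty$, the failure probabilities for $h_0$ and $h_1$ sum to at least $P-o(1)$. Hence the supremum is at least $P/2$.

*Step 4: estimating $P$.* The variable $W$ is a sum of $u$ independent steps, equal to $-1,+1,0$ with probabilities $\epsilon,\ \epsilon q^2,\ 1-\rho$. Put $Z=1-\epsilon(1-q)^2$. Let $\widetilde W$ be a sum of $u$ independent symmetric steps, equal to each of $\pm1$ with probability $\epsilon q/Z$ and to 0 otherwise.

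Then $\Pr[W=i]=Z^uq^i\Pr[\widetilde W=i]$. By symmetry and Jensen's inequality,
$$\Pr[W\ge0]\ge\tfrac12Z^u\,\mathbb E\,q^{|\widetilde W|}\ge\tfrac12Z^uq^{\mathbb E|\widetilde W|}\ge\tfrac12Z^ue^{-2\sqrt{\epsilon m}}.$$
The last step uses $\mathbb E\widetilde W^2\le4\epsilon u$ and $\ln(1/q)\le\sqrt{m/u}$.

Finally, $1-x\ge e^{-x/(1-2\epsilon)}$ for $0\le x\le2\epsilon$, and $m(1+q^2)+u(1-q)^2=m^*$. Thus $(1-\rho)^mZ^u\ge e^{-\epsilon m^*/(1-2\epsilon)}$. □

*Proof of Theorem 3.* Write $L=\ln(1/\delta)$.

(a) By Theorem 7, every SSL algorithm needs at least $(1-2\epsilon)(L-\ln2)/(2\epsilon)$ examples on every $\epsilon$-smooth $D$. Take $A=A_\lambda$ with $\lambda=\eta/16$. By Theorem 5, the ratio of sample complexities is at most
$$\frac{(2+\eta/2)L+O_\eta(d)}{(1-2\epsilon)(L-\ln2)}.$$
This is at most $2+\eta$ when $\epsilon$ and $d/L$ are small enough in terms of $\eta$.

(b) By Theorem 8, every SL algorithm needs at least $(1-\epsilon)(L-\ln2)/\epsilon$ examples on some $D\in\mathcal D$. By Theorem 6, applied with $\eta/4$, one SSL algorithm needs at most
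$$\Big\lceil\frac{L+C\ln(1/\epsilon)}{(2-\eta/2)\epsilon}\Big\rceil$$
examples on all of them. The ratio is at least $2-\eta$ when $c'$ is small enough.

(c) The upper bound is Theorem 6 with $\eta/2$. The lower bound is Theorem 8 for $u=0$ and Theorem 9 for $u\ge1$. For small $c'$, the additional terms in each exponent are at most $\eta\epsilon m^*/2$. □

### 4.4 No Universal Factor at Low Confidence

Two examples explain the conditions on $\delta$ in Theorem 3.

**The gain can be unbounded when $\ln(1/\delta)=o(d)$.** We use a connected version of the example in [8, 11]. On $\{0,1\}^n\times[0,1]$, consider the hypotheses $x_i\cdot\mathbf 1\{s\le t\}$ for $i\in[n]$ and $t\in[0,1]$. This class has $d=\Theta(\log n)$.

Fix $\epsilon$ and put $\gamma=\epsilon/2$. Under $D_i$ all coordinates are independent, $s$ is uniform, $x_i$ is a fair bit, and the other bits have mean $\gamma$. Each $D_i$ is $\epsilon$-smooth. The hypotheses with index $i$ contain a $\gamma$-cover of the class of size $O(1/\gamma)$. So an SSL algorithm needs only $O_\epsilon(\ln(1/\delta))$ examples [5].

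Now choose $i$ uniformly and let the target be $x_i$. Compare the law of $m+1$ examples with the law in which all bits have mean $\gamma$ and the labels are independent fair coins. Under the latter law, given the labels, the likelihood ratio is an average of $n$ independent variables with mean 1 and values in $[0,\gamma^{-m-1}]$.

If $\gamma^{-m-1}\le n/4$, the two laws are therefore within $1/4$ in total variation. Any SL algorithm then has expected error at least $1/4$. So for some $i$ its error exceeds $1/8$ with probability at least $1/7$. The gain is thus $\Omega_\epsilon(d/\ln(1/\delta))$, and the condition in part (a) has the right order in $d$.

**The gain can vanish when $\delta=\epsilon$.** Consider intervals under the uniform distribution on $(0,1)$. Fix $\eta\in(0,1)$ and put $p=(1+\eta)\epsilon$. Choose the target uniformly among $\lfloor1/p\rfloor$ disjoint intervals of length $p$.

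All targets missed by the sample lead to the same output. An output within $\epsilon$ of $k$ of them covers at least $\eta\epsilon$ of each, so $(k-1)\eta\epsilon\le\epsilon$. Hence every SSL algorithm fails with probability at least
$$(1-p)^m-\frac{1+1/\eta}{\lfloor1/p\rfloor}.$$
Since $\eta$ is arbitrary, SSL needs $(1-o(1))\ln(1/\delta)/\epsilon$ examples as $\delta=\epsilon\to0$. Theorem 5 achieves this without unlabeled data.

## 5 Conclusion

The factor 2 found by Ben-David, Lu and Pál for thresholds is the exact high-confidence value of knowing a smooth unlabeled distribution, for every VC class. For deterministic learners, a finite unlabeled sample gives the factor $1+u/(m+u)$. In particular, as many unlabeled as labeled examples give the factor $3/2$.

Two questions remain open here. Our lower bounds cover randomized algorithms when $u=0$ and when $D$ is known, but Theorem 9 uses determinism. We do not determine the exponent for randomized algorithms in between. We also do not know whether the term $\sqrt{dL}\,\ln(e+L/d)$ in the supervised bound can be lowered to $d\ln(e+L/d)$, as it can for convex programs [7].
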